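\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\dd{\mathrm{d}}
\def\E{\mathbb{E}}
\def\EQ{\mathbb{E}_{\mathbb{Q}}}
\def\Q{\mathbb{Q}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}

\title{Decarbonization of financial markets: an exact existence criterion and conditions for endogenous completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field game of Lavigne and Tankov, in which emitting firms interact with green and regular investors through a stochastic discount factor. The known existence and uniqueness theorem requires an essentially quadratic emission cost and an integrability condition, and completeness of the market is postulated. For every cost whose conjugate satisfies the doubling condition, we give a necessary and sufficient condition for the equilibrium equation to have a solution, which is then unique. For every other cost, the known theorem fails. For power costs, we then remove the completeness postulate when firms are dispersed in their growth rates and in their exposures to common shocks. Under this assumption, which allows path-dependent coefficients, shares alone complete the market at every discount factor for which the firm's problem has finite value. The equilibrium is therefore unique among all Radner equilibria. Finally, in the constant-coefficient example of Lavigne and Tankov, which has no such dispersion, we determine exactly when the market is complete, and we show that a second, incomplete equilibrium then exists.
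\end{abstract}

\section{Introduction}

Green investors influence emissions by trading shares. For this channel to work, share prices must respond to the climate risks on which investors disagree. Since both prices and emissions are determined in equilibrium, it is not clear in advance that they do.

Lavigne and Tankov \cite{LT} model this channel as a mean-field game with common noise. A continuum of firms choose emissions to maximize their share price net of a convex cost $c$, and two investors with exponential utilities and different beliefs clear the market. The equilibrium reduces to a fixed point equation for the stochastic discount factor $\xi$. By \cite[Theorem 1]{LT}, this equation has a unique solution if the conjugate $c^*$ is strongly convex with bounded second derivative and the firm's problem has finite value at $\xi=1$. The equation is derived under a further hypothesis: the market must be complete with respect to the common noise. A proof of completeness is judged to be out of reach in \cite[Section 2.4]{LT}, where it is assumed a posteriori, with options supplying any missing claims.

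Here we improve this theorem with respect to each of its hypotheses. Theorem \ref{thm:exist} concerns the cost and the integrability. If $c^*(2y)\le Kc^*(y)$ for some constant $K$, a solution exists if and only if the aggregate values that firms can reach with bounded expected cost are bounded in probability. This covers all power costs $|x|^p/p$, $p>1$, whereas \cite{LT} covers only $p=2$ among them. The class of costs cannot be enlarged: if the doubling condition fails, there is an economy with finite value at $\xi=1$ and no solution.

Theorem \ref{thm:complete} turns completeness into a conclusion, for power costs and dispersed firms. We assume that growth rates contain an independent bounded component with infinitely many values, and that the exposures of the firms' effective penalties to the common noise have a nondegenerate cross-sectional covariance. The dispersion may be arbitrarily small. The logarithm of the effective penalty must be an It\^o process with bounded coefficients, but no Markov structure is needed. The key observation is that the dividend of a firm, as a function of its growth rate, is a Laplace transform of its production flow. The shares therefore span the production of each separate date. This argument does not use the equilibrium equation, so it also rules out equilibria with incomplete markets.

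The example computed in \cite[Section 4]{LT} has no such dispersion, and we treat it by a different method in Theorem \ref{thm:bench}. Apart from two degenerate cases, its market is complete if and only if
\[
\gamma\neq\rho\lambda ,
\]
where $\gamma$ is the volatility of the emission penalty, $\rho$ the proportion of green investors and $\lambda$ their environmental concern. This example also always has an incomplete equilibrium, in which emissions ignore climate news. Thus uniqueness can fail if completeness is dropped and dispersion is not assumed.

Section \ref{sec:model} sets up the model and the two notions of equilibrium. Section \ref{sec:main} contains Theorems \ref{thm:exist} and \ref{thm:complete} and their proofs. Section \ref{sec:ex} treats the example, and Section \ref{sec:concl} concludes. Appendix \ref{app} analyzes a parabolic system needed in Section \ref{sec:ex}.

\paragraph{Related literature}
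Later mean-field models of the environmental transition include \cite{Aksamit,LPW}. Delarue and Lavigne \cite{DL} prove existence and uniqueness for variational mean-field games with an entropic penalty, and Lavigne \cite{Lav} develops the conditional gradient method for regularized mean-field optimization. We know of no work that gives an exact existence criterion or proves completeness for the model of \cite{LT}. For exchange economies, a necessary and sufficient condition for Arrow--Debreu equilibria is due to Kramkov \cite{K1}. The convex potential of the present game was found in \cite{LT}. We minimize over emissions instead of discount factors, and we obtain uniqueness by a monotonicity argument of Lasry--Lions type \cite{LL}.

Implementing a static equilibrium by dynamic trading goes back to Duffie and Huang \cite{DH}. Endogenous completeness was proved in \cite{AR,HMT,RH,K2} for exchange economies driven by an exogenous diffusion, under analyticity in time. In our setting dividends are chosen by firms and depend on the unknown discount factor. Without a Markov structure, Kramkov and Pulido \cite{KP} show that the set of pricing measures giving a complete market is empty or dense, using analytic dependence on a parameter. We also use analyticity in a parameter. Ours indexes securities that are traded simultaneously, and this gives completeness with no exceptional pricing measure. In Section \ref{sec:ex} we follow \cite{AR,HMT} in showing that an analytic determinant is not identically zero, but we test it in the limit of a small economy instead of at the terminal date. The second equilibrium found there reflects the classical ambiguity of value maximization in incomplete markets \cite{GH}.

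\section{A mean-field game model with trading in shares}\label{sec:model}

We first recall the firm's problem from \cite{LT}. We then describe trading in the continuum of shares, and finally define equilibria.

\paragraph{Stochastic context and notations}
Let $B$ and $B^0$ be Brownian motions on $[0,T]$ and $X$ a random variable, all independent. The common noise $B^0$ has dimension $d\ge1$. We write $\mathbb F=(\F_t)$ for the completed filtration of $(X,B,B^0)$ and $\mathbb F^0=(\F^0_t)$ for that of $B^0$. Conditioning on $\F^0_t$ amounts to averaging over firms. Conditional expectations of nonnegative variables may be infinite, and optional versions are used when they are indexed by time. The abbreviation a.e.\ refers to $\dd t\otimes\dd\mathbb P$. The \emph{exposure} of a continuous semimartingale $U$ is the $\mathbb R^d$-valued process
\[
\D U_t=\dd\langle U,B^0\rangle_t/\dd t .
\]

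A \emph{discount factor} is an $\F^0_T$-measurable variable $\xi>0$ with $\E[\xi]=1$. Given $\xi$, we set $\xi_t=\E[\xi|\F^0_t]=\E[\xi|\F_t]$, $\dd\Q=\xi\,\dd\mathbb P$ and $B^\Q=B^0-\int\D\ln\xi\,\dd t$. Under $\Q$, the pair $(X,B)$ keeps its law and stays independent of $\F^0_T$. All $(\mathbb F,\Q)$-martingales are, up to their initial values, stochastic integrals against the Brownian motion $(B,B^\Q)$. Likewise, all $(\mathbb F^0,\Q)$-martingales are integrals against $B^\Q$.

\subsection{The representative firm problem}

A firm with emission rate $\psi$ has value
\[
\dd V_t=V_t(\mu_t\dd t+\sigma_t\dd B_t+\sigma^0_t\dd B^0_t)+e_t\psi_t\dd t,\qquad V_0=V .
\]
Here $V>0$ is $\F_0$-measurable, the coefficients are $\mathbb F$-progressive, $e>0$, and $\int_0^T(|\mu_t|+|\sigma_t|^2+|\sigma^0_t|^2)\dd t<\infty$. Let $\cE$ be the solution for $\psi=0$ and $V=1$, and let $\cE_{t,T}=\cE_T/\cE_t$. For progressive $\psi\ge0$, the terminal value, the aggregate value and the expected cost are
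\[
V_T^\psi=V\cE_T+\int_0^T\cE_{t,T}e_t\psi_t\dd t,\qquad Y^\psi=\E[V^\psi_T|\F^0_T],\qquad C(\psi)=\E\int_0^T\alpha_tc(\psi_t)\dd t .
\]
The penalty $\alpha>0$ is progressive. Throughout, $c\colon\mathbb R\to\mathbb R$ is even, strictly convex, differentiable and superlinear, with $c(0)=0$. We denote its conjugate by $c^*$ and set $I=(c')^{-1}$, with $c^*(\infty)=I(\infty)=\infty$.

Given $\xi$, the firm maximizes $\E[\xi V_T^\psi]-C(\psi)$ over controls of finite cost. Replacing $\psi$ by $|\psi|$ can only help, so we work with $\mathcal C_+=\{\psi\ge0:C(\psi)<\infty\}$. For $\F^0_T$-measurable $\zeta\ge0$, define
\[
q^\zeta_t=\frac{e_t}{\alpha_t}\E[\zeta\cE_{t,T}|\F_t],\qquad \psi^\zeta=I(q^\zeta),\qquad L(\zeta)=\E\Big[\zeta V\cE_T+\int_0^T\alpha_tc^*(q_t^\zeta)\dd t\Big].
\]
Up to a constant factor, $L$ is the functional of the same name in \cite{LT}. We write $V_T^\zeta$ and $Y^\zeta$ for the values associated with $\psi^\zeta$.

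\begin{lemma}\label{lem:firm}
In $[0,\infty]$ we have
\[
L(\zeta)=\sup_{\psi\in\mathcal C_+}\{\E[\zeta Y^\psi]-C(\psi)\},\qquad \E[\zeta Y^\zeta]=L(\zeta)+C(\psi^\zeta).
\]
If $L(\zeta)<\infty$, then $\psi\in\mathcal C_+$ attains the supremum if and only if $\psi=\psi^\zeta$ a.e.
\end{lemma}

\begin{proof}
Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\E[\zeta Y^\psi]=\E[\zeta V\cE_T]+\E\int_0^T\alpha_tq^\zeta_t\psi_t\dd t .
\end{equation}
Moreover $q\psi\le c(\psi)+c^*(q)$, with equality exactly when $\psi=I(q)$. It remains to show that the supremum is at least $L(\zeta)$. The controls $\psi^n=I(q^\zeta\wedge n)\mathds 1_{\{\alpha\le n\}}$ belong to $\mathcal C_+$ and satisfy $q^\zeta\psi^n-c(\psi^n)\ge c^*(q^\zeta\wedge n)\mathds 1_{\{\alpha\le n\}}$. We conclude by monotone convergence.
\end{proof}

We call a discount factor \emph{admissible} if $\E[\xi Y^\xi]<\infty$. The share price is then $S_t=\EQ[V_T^\xi|\F_t]$. For a \emph{power cost}
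\[
c(x)=|x|^p/p,\qquad p>1,\qquad r:=1/(p-1),
\]
we have $I(y)=y^r$ and $c(I(y))=rc^*(y)$ for $y\ge0$, so admissibility means $L(\xi)<\infty$.

\subsection{The investors problem}

Fix an admissible $\xi$. The interest rate is zero. A \emph{fund} is an $\mathbb F$-progressive process $\varphi$ such that $\int\varphi\,\dd S$ is a $\Q$-martingale. It holds $\varphi_t$ shares of each firm, and its gain is the average over firms,
\[
\Gamma^\varphi_t=\EQ\Big[\int_0^t\varphi_s\dd S_s\Big|\F^0_t\Big].
\]
This average is the same under $\mathbb P$, since $\xi_t$ is $\F^0_t$-measurable. A gain is \emph{attainable} if it is the terminal value of a $\Q$-martingale $\int\vartheta\cdot\dd(\Gamma^{\varphi^1},\dots,\Gamma^{\varphi^n})$, with finitely many funds and $\vartheta$ progressive for $\mathbb F^0$. Attainable gains form a vector space $\mathcal A(\xi)$. The market is \emph{complete at $\xi$} if $\mathcal A(\xi)$ contains every $\F^0_T$-measurable $\Gamma\in L^1(\Q)$ with $\EQ[\Gamma]=0$.

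An \emph{unspanned direction} is a bounded, $\mathbb R^d$-valued, $\mathbb F^0$-progressive process $h$ with $h\cdot\D S=0$ a.e.

\begin{lemma}\label{lem:span}
If $h$ is unspanned and $\Gamma\in\mathcal A(\xi)$, then the martingale $\Gamma_t=\EQ[\Gamma|\F^0_t]$ satisfies $h\cdot\D\Gamma=0$ a.e. The market is complete at $\xi$ if and only if every unspanned direction vanishes a.e. In that case $d$ funds suffice to attain every gain.
\end{lemma}

\begin{proof}
Let $h$ be unspanned, let $\varphi$ be a fund, and let $R$ be $\int h\cdot\dd B^\Q$ stopped so as to be bounded. Since $\langle R,S\rangle=0$, every $\mathbb F^0$-stopping time $\tau\le T$ satisfies
\[
\EQ[R_\tau\Gamma^\varphi_\tau]=\EQ\Big[R_\tau\int_0^T\varphi\,\dd S\Big]=0 .
\]
Hence $R\Gamma^\varphi$ is a martingale, and $h\cdot\D\Gamma^\varphi=0$. This property passes to stochastic integrals. In particular, $\int_0^Th\cdot\dd B^\Q$ is not attainable unless $h=0$.

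Conversely, suppose that every unspanned direction vanishes. Set $w=(1+\dd\langle S\rangle/\dd t)^{-1}$ and $\varphi^j=w(\D S)^j$ for $1\le j\le d$. Each $\int\varphi^j\dd S$ has bounded quadratic variation, so $\varphi^j$ is a fund. For bounded $\mathbb F^0$-progressive $g$,
\[
\EQ\Big[\Gamma_T^{\varphi^j}\int_0^Tg\cdot\dd B^\Q\Big]=\EQ\int_0^T\varphi^j_t\,\D S_t\cdot g_t\,\dd t .
\]
Therefore $\dd(\Gamma^{\varphi^j})_{j\le d}=\Lambda\,\dd B^\Q$, where $\Lambda_t=\EQ[w_t\D S_t\D S_t^\top|\F_t^0]$. Let $h$ be the orthogonal projection of a fixed vector on $\ker\Lambda$. Then $\EQ[w_t(h_t\cdot\D S_t)^2|\F_t^0]=0$, so $h$ is unspanned and vanishes. Thus $\Lambda$ is invertible a.e., and every integral against $B^\Q$ is an integral against these $d$ funds.
\end{proof}

The green investor initially owns a fraction $s_g\in[0,1]$ of every firm, and the regular investor owns the rest. Their risk aversions are $\gamma^g,\gamma^r>0$. The green investor's beliefs have an $\F^0_T$-measurable density $Z>0$ with $\E[Z]=1$. Their problems are
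\begin{equation}\label{eq:inv}
\min_{\Gamma\in\mathcal A(\xi)}\E\big[Ze^{-\gamma^g(s_gY^\xi+\Gamma)}\big],\qquad
\min_{\Gamma\in\mathcal A(\xi)}\E\big[e^{-\gamma^r((1-s_g)Y^\xi+\Gamma)}\big].
\end{equation}
We set $1/\gamma^*=1/\gamma^g+1/\gamma^r$ and $\rho=\gamma^*/\gamma^g\in(0,1)$.

\subsection{Market equilibrium}

\begin{definition}
An admissible discount factor $\xi$ is a \emph{Radner equilibrium} if there is $\Gamma\in\mathcal A(\xi)$ such that $\Gamma$ solves the first problem in \eqref{eq:inv} and $-\Gamma$ solves the second.
\end{definition}

In a Radner equilibrium the firms respond optimally to $\xi$ and the investors make opposite trades, so the market for each share clears. Completeness is not required. The equation studied in \cite{LT} is instead
\begin{equation}\tag{FP}\label{FP}
\xi=\frac{Z^\rho e^{-\gamma^*Y^\xi}}{\E[Z^\rho e^{-\gamma^*Y^\xi}]} .
\end{equation}
By a solution we mean any discount factor satisfying \eqref{FP}, with no further integrability imposed. Indeed, if $\xi=\kappa Z^\rho e^{-\gamma^*Y^\xi}>0$ for a constant $\kappa$, then $\E[Z^\rho]\le1$ gives
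\begin{equation}\label{eq:apriori}
\E[\xi]\le\kappa,\qquad L(\xi)+C(\psi^\xi)=\E[\xi Y^\xi]\le\kappa/\gamma^* .
\end{equation}
Since $Z^\rho|\ln Z|$ is integrable, so are $\xi\ln Z$ and $\xi\ln\xi$. Every solution is thus admissible and belongs to the class $\Xi$ used in \cite{LT}. The next lemma is essentially the computation of \cite[Sections 2.2--2.3]{LT}.

\begin{lemma}\label{lem:radner}
Suppose that the market is complete at an admissible $\xi$. Then $\xi$ is a Radner equilibrium if and only if it solves \eqref{FP}.
\end{lemma}

\begin{proof}
An optimal green wealth $W^g$ satisfies $\E[Ze^{-\gamma^gW^g}]\le1$, by comparison with $\Gamma=0$. Perturbing it by $\varepsilon(\mathds 1_A-\Q(A))$, $A\in\F_T^0$, shows that $Ze^{-\gamma^gW^g}$ is a constant multiple of $\xi$. By convexity, this condition is also sufficient for the optimality of an attainable wealth. The same holds for $e^{-\gamma^rW^r}$. The two conditions and $W^g+W^r=Y^\xi$ give \eqref{FP}.

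Conversely, let $\xi$ solve \eqref{FP}. Take $W^g=\mathrm{const}+\ln(Z/\xi)/\gamma^g\in L^1(\Q)$ with $\EQ[W^g]=s_g\EQ[Y^\xi]$, and $W^r=Y^\xi-W^g$. Both conditions hold, and $\Gamma=W^g-s_gY^\xi$ is attainable.
\end{proof}

\section{Solution to the equilibrium problem}\label{sec:main}

We state the two general theorems here and prove them in Sections \ref{sec:p1} and \ref{sec:p2}.

\paragraph{Additional notations}
We say that $c^*$ is \emph{doubling} if $c^*(2y)\le Kc^*(y)$ for some $K$ and all $y\ge0$. Up to an additive constant, the potential of \cite{LT} is $G(\eta)=\E[\eta\ln(\eta/Z^\rho)]+\gamma^*L(\eta)$, defined on $\F^0_T$-measurable probability densities.

For a power cost, we define the \emph{effective penalty}
\[
a_t=\alpha_t(\cE_t/e_t)^p .
\]
Increasing $V_t/\cE_t$ at rate $x$ costs $a_tc(x)$ per unit of time. Our dispersion assumptions are the following.
\begin{itemize}
\item[(D1)] $X=(\Theta,X')$, where $\Theta$ is a bounded real variable, independent of $X'$, whose law has infinite support. The data $V,\ \mu-\Theta,\ \sigma,\ \sigma^0,\ e,\ \alpha$ are progressive for the completed filtration $\mathbb F'=(\F'_t)$ of $(X',B,B^0)$.
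\item[(D2)] $\dd\ln a_t=b_t\dd t+\beta'_t\dd B_t+\beta_t\dd B^0_t$ with bounded progressive $b,\beta',\beta$, and the matrix $\operatorname{Cov}(\beta_t|\F_t^0)$ is invertible a.e.
\end{itemize}

\paragraph{Main results}
The first theorem determines when \eqref{FP} can be solved.

\begin{theorem}\label{thm:exist}
\leavevmode
\begin{itemize}
\item[(i)] Equation \eqref{FP} has at most one solution. A solution is the unique minimizer of $G$.
\item[(ii)] If $c^*$ is doubling, the following are equivalent:
\begin{itemize}
\item[(a)] \eqref{FP} has a solution;
\item[(b)] $L(\zeta)<\infty$ for some $\F^0_T$-measurable $\zeta>0$;
\item[(c)] the set $\{Y^\psi:\psi\in\mathcal C_+,\ C(\psi)\le1\}$ is bounded in probability.
\end{itemize}
\item[(iii)] If $c^*$ is not doubling, there is an economy with cost $c$ and $L(1)<\infty$ in which \eqref{FP} has no solution.
\end{itemize}
\end{theorem}

\begin{remark}
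Under the assumptions of \cite{LT}, $c^*$ lies between two positive multiples of $y^2$, so it is doubling. Thus \cite[Theorem 1]{LT} is contained in the case $\zeta=1$. Condition (b) does not involve the investors and requires no integrability with respect to the common noise. For instance, it holds as soon as
\[
U:=\E\Big[V\cE_T+\int_0^T\alpha_tc^*(e_t\cE_{t,T}/\alpha_t)\dd t\,\Big|\,\F^0_T\Big]<\infty\quad\text{a.s.}
\]
Indeed, for $\zeta=1/(1+U)$, Jensen's inequality and $c^*(\zeta y)\le\zeta c^*(y)$ give $L(\zeta)\le\E[\zeta U]\le1$.
\end{remark}

The second theorem removes the completeness postulate.

\begin{theorem}\label{thm:complete}
Assume a power cost, (D1) and (D2). Then the market is complete at every admissible discount factor. Consequently, a Radner equilibrium exists if and only if condition (b) of Theorem \ref{thm:exist} holds. It is then unique and equal to the solution of \eqref{FP}.
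\end{theorem}

\subsection{Proof of Theorem \ref{thm:exist}}\label{sec:p1}

We replace the normalization in \eqref{FP} by a parameter $\kappa>0$ and look for a positive $\F^0_T$-measurable $\xi$, of arbitrary mean, such that
\begin{equation}\label{eq:kappa}
\xi=\kappa Z^\rho e^{-\gamma^*Y^\xi}.
\end{equation}
We compare solutions in Lemma \ref{lem:mono}, construct them in Lemma \ref{lem:kappa}, and adjust $\kappa$ in Lemma \ref{lem:mass}.

\begin{lemma}\label{lem:mono}
If $\xi$ and $\xi'$ solve \eqref{eq:kappa} with parameters $\kappa$ and $\kappa'$, then
\[
\E[(\xi'-\xi)\ln(\xi'/\xi)]\le\E[\xi'-\xi]\ln(\kappa'/\kappa).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:apriori} and Lemma \ref{lem:firm}, $\E[\xi Y^{\xi'}]\le L(\xi)+C(\psi^{\xi'})<\infty$, and likewise with the roles exchanged. Hence \eqref{eq:tonelli} gives
\[
\E[(\xi'-\xi)(Y^{\xi'}-Y^\xi)]=\E\int_0^T\alpha_t(q_t^{\xi'}-q_t^\xi)\big(I(q_t^{\xi'})-I(q_t^\xi)\big)\dd t\ge0 .
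\]
Now substitute $\gamma^*(Y^{\xi'}-Y^\xi)=\ln(\kappa'/\kappa)-\ln(\xi'/\xi)$.
\end{proof}

\begin{lemma}\label{lem:kappa}
Suppose that some $\F^0_T$-measurable $\zeta>0$ satisfies $L(n\zeta)<\infty$ for all $n$. Then \eqref{eq:kappa} has a unique solution $\xi^\kappa$ for every $\kappa>0$.
\end{lemma}

\begin{proof}
Uniqueness follows from Lemma \ref{lem:mono}. For existence, consider on $\mathcal C_+$ the nonnegative convex functional
\[
\Phi(\psi)=\frac{\kappa}{\gamma^*}\E\big[Z^\rho e^{-\gamma^*Y^\psi}\big]+C(\psi).
\]

\emph{Step 1: $\Phi$ has a minimizer.} Let $(\psi^k)$ be a minimizing sequence and $f^k=\alpha q^\zeta\psi^k$. Note that $0<q^\zeta<\infty$ a.e. For every $n$,
\[
0\le f^k\le\tfrac1n\,\alpha c(\psi^k)+\tfrac1n\,\alpha c^*(nq^\zeta).
\]
The costs $C(\psi^k)$ are bounded and the last term is integrable, so $(f^k)$ is uniformly integrable on $[0,T]\times\Omega$. By the Dunford--Pettis and Mazur theorems, we may pass to convex combinations, which are still minimizing, such that $f^k\to f$ in $L^1$ and a.e. Set $\psi=f/(\alpha q^\zeta)$. Then $\E[\zeta Y^\psi]<\infty$ and $\E[\zeta|Y^{\psi^k}-Y^\psi|]\le\|f^k-f\|_{L^1}\to0$. Dominated convergence in the first term of $\Phi$ and Fatou's lemma in the second show that $\psi$ is a minimizer.

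\emph{Step 2: The first order condition.} Set $\xi=\kappa Z^\rho e^{-\gamma^*Y^\psi}>0$, so that $\E[\xi Y^\psi]<\infty$. Let $\psi'\in\mathcal C_+$ and $\varepsilon\in(0,1]$. Comparing $\psi$ with $\psi+\varepsilon(\psi'-\psi)$ and using the convexity of $C$, we get
\[
0\le\E\Big[\xi\,\frac{e^{-\gamma^*\varepsilon(Y^{\psi'}-Y^\psi)}-1}{\gamma^*\varepsilon}\Big]+C(\psi')-C(\psi).
\]
The integrand is integrable for $\varepsilon=1$ and decreases to $-\xi(Y^{\psi'}-Y^\psi)$ as $\varepsilon\downarrow0$. Hence $\E[\xi Y^{\psi'}]-C(\psi')\le\E[\xi Y^\psi]-C(\psi)$. By Lemma \ref{lem:firm}, $L(\xi)<\infty$ and $\psi=\psi^\xi$, so $\xi$ solves \eqref{eq:kappa}.
\end{proof}

\begin{lemma}\label{lem:mass}
Under the assumption of Lemma \ref{lem:kappa}, $\E[\xi^\kappa]=1$ for some $\kappa$.
\end{lemma}

\begin{proof}
Let $m(\kappa)=\E[\xi^\kappa]\le\kappa$. We have $(x-y)\ln(x/y)\ge(x-y)^2/(x+y)$ for $x,y>0$. The Cauchy--Schwarz inequality and Lemma \ref{lem:mono} then give
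\[
|m(\kappa')-m(\kappa)|^2\le(\kappa+\kappa')\,|m(\kappa')-m(\kappa)|\,|\ln(\kappa'/\kappa)| .
\]
Thus $m$ is continuous, and it suffices to show that $m(\kappa)>1$ for large $\kappa$.

Choose $n\ge1$ such that $\eta=n(\zeta\wedge Z^\rho)$ has mean greater than one. Since $L$ is nondecreasing, $L(\eta)<\infty$. For $\xi=\xi^\kappa$, Lemma \ref{lem:firm} gives $\E[(\eta-\xi)Y^\xi]\le L(\eta)$. The function $x\ln x-x$ is convex, at least $-1$, and at most $n\ln n$ on $[0,n]$. Hence $(\eta-\xi)\ln(\xi/Z^\rho)\le Z^\rho(n\ln n+1)$. As $\ln\kappa=\gamma^*Y^\xi+\ln(\xi/Z^\rho)$, we obtain
\[
(\E[\eta]-m(\kappa))\ln\kappa\le\gamma^*L(\eta)+n\ln n+1 .
\]
Therefore $\liminf_{\kappa\to\infty}m(\kappa)\ge\E[\eta]>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
\emph{Step 1: Part (i).} Two solutions of \eqref{FP} have the same mean, so they coincide by Lemma \ref{lem:mono}. Let $\xi$ be a solution and $\eta$ a density with $L(\eta)<\infty$. Lemma \ref{lem:firm} gives $L(\eta)-L(\xi)\ge\E[(\eta-\xi)Y^\xi]$. Using \eqref{eq:kappa},
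\[
G(\eta)-G(\xi)=\E[\eta\ln(\eta/\xi)]+\gamma^*\big(L(\eta)-L(\xi)-\E[(\eta-\xi)Y^\xi]\big),
\]
which is positive unless $\eta=\xi$.

\emph{Step 2: Part (ii).} By \eqref{eq:apriori}, (a) implies (b). Under the doubling condition, (b) gives $L(n\zeta)<\infty$ for all $n$, and (a) follows from Lemmas \ref{lem:kappa} and \ref{lem:mass}. Next, (b) implies (c), because $\E[\zeta Y^\psi]\le L(\zeta)+1$ when $C(\psi)\le1$.

For the converse we use the following fact \cite[Lemma 2.3]{BS}: a convex set of nonnegative random variables which is bounded in probability is bounded in $L^1$ under some equivalent probability. Under (c), there is therefore an $\F^0_T$-measurable $\zeta>0$ with $\E[\zeta Y^\psi]\le1$ whenever $C(\psi)\le1$. If $x=C(\psi)>1$, then $C(\psi/x)\le1$ and $Y^\psi\le xY^{\psi/x}$, so $\E[\zeta Y^\psi]\le C(\psi)$. Lemma \ref{lem:firm} now gives $L(\zeta)\le1$.

\emph{Step 3: Part (iii).} For each $n\ge1$ there is $y_n>0$ with $c^*((1+1/n)y_n)\ge2^nc^*(y_n)>0$. Otherwise, iterating the opposite inequality $n$ times would show that $c^*$ is doubling. Let $\mathbb P(X=n)=2^{-n}$, let $Z$ be nonconstant, and take
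\[
V=1,\qquad\cE\equiv1,\qquad\alpha=1/c^*(y_X),\qquad e=\alpha y_X .
\]
For a discount factor $\xi$ we have $q^\xi_t=y_X\xi_t$ and
\[
L(\xi)=1+\E\int_0^T\sum_{n\ge1}2^{-n}\frac{c^*(y_n\xi_t)}{c^*(y_n)}\dd t .
\]
Thus $L(1)=1+T$, while the series diverges wherever $\xi_t>1$. A solution of \eqref{FP} has $L(\xi)<\infty$ and mean one, so it must equal $1$. But then $Y^\xi$ is deterministic, and \eqref{FP} forces $Z$ to be constant, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:complete}}\label{sec:p2}

Fix an admissible $\xi$ and an unspanned direction $h$. By Lemma \ref{lem:span}, we must show that $h=0$. We first separate the dates of production (Lemma \ref{lem:laplace}). We then bound the value of the production flow by a martingale (Lemma \ref{lem:dom}), which lets us pass to its instantaneous exposure (Lemma \ref{lem:flow}).

The processes $\cE'_t=e^{-\Theta t}\cE_t$ and $a'_t=e^{-p\Theta t}a_t$ are $\mathbb F'$-adapted, and $\Theta$ is independent of $\F'_T$ under both $\mathbb P$ and $\Q$. Define the positive continuous $\mathbb F'$-semimartingales
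\[
N_t=\EQ[V\cE'_T|\F_t],\qquad k_t=(V^pa'_t)^{-r},\qquad j_t=k_t(\xi_tN_t)^r,\qquad F_t=j_tN_t .
\]
We have $q_t^\xi=e^{\Theta(T-t)}e_t\xi_tN_t/(\alpha_tV\cE'_t)$. Since $pr=1+r$, it follows that
\begin{equation}\label{eq:laplace}
V_T^\xi=e^{\Theta T}N_T+\int_0^Te^{(1+r)\Theta(T-s)}j_sN_T\,\dd s .
\end{equation}
Thus $F_s=\EQ[j_sN_T|\F_s]$ is the market value at time $s$ of the production of that date, apart from the factor involving $\Theta$. As $\Theta$ is bounded and $\xi$ is admissible, $\int_0^T\EQ[F_s]\dd s<\infty$.

Let $\mathcal R$ be the set of bounded martingales $R=\int f\,h\cdot\dd B^\Q$ with $f$ bounded and $\mathbb F'$-progressive. It is a vector space, stable under stopping at $\mathbb F'$-stopping times.

\begin{lemma}\label{lem:laplace}
We have $h\cdot\D N=0$ a.e. For every $R\in\mathcal R$, $\EQ[F_sR_s]=0$ for almost every $s$.
\end{lemma}

\begin{proof}
Let $R\in\mathcal R$. Since $\langle S,R\rangle=0$, $S$ is uniformly integrable and $R$ is bounded, $SR$ is a $\Q$-martingale starting from zero. Hence $\EQ[V_T^\xi R_T|\Theta]=0$. By \eqref{eq:laplace} and independence, the entire function
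\[
\theta\mapsto e^{\theta T}\EQ[N_TR_T]+\int_0^Te^{(1+r)\theta(T-s)}\EQ[j_sN_TR_T]\,\dd s
\]
vanishes on the support of $\Theta$. This support has an accumulation point, so the function vanishes identically. It is the Laplace transform of a compactly supported finite signed measure, which is therefore zero. The atom and the absolutely continuous part vanish separately:
\[
\EQ[N_TR_T]=0,\qquad\EQ[j_sN_TR_T]=0\quad\text{for almost every }s.
\]
The first identity, applied to all stopped versions of $R$, shows that $NR$ is an $(\mathbb F',\Q)$-martingale. So $\langle N,R\rangle=0$ for all $R\in\mathcal R$, which gives $h\cdot\D N=0$. It also follows that $\EQ[j_sN_TR_T]=\EQ[F_sR_s]$ whenever $\EQ[F_s]<\infty$.
\end{proof}

\begin{lemma}\label{lem:dom}
There is a constant $K$ such that $F_t\le K\,\EQ[F_s|\F_t]$ for all $t\le s\le T$.
\end{lemma}

\begin{proof}
The process $n=\xi_\cdot N$ is a $\mathbb P$-martingale, and $\xi_tF_t=k_tn_t^{1+r}$. The coefficients of $\ln a'$ are bounded, so $\E[k_s^{-1/r}|\F_t]\le K_1k_t^{-1/r}$ for a constant $K_1$. H\"older's inequality gives
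\[
n_t^{1+r}\le\E[k_sn_s^{1+r}|\F_t]\;\E[k_s^{-1/r}|\F_t]^r\le K_1^r\,k_t^{-1}\,\E[\xi_sF_s|\F_t].
\]
Multiply by $k_t/\xi_t$.
\end{proof}

\begin{lemma}\label{lem:flow}
We have $h\cdot\D F=0$ a.e.
\end{lemma}

\begin{proof}
Choose $T'<T$, arbitrarily close to $T$, with $\EQ[F_{T'}]<\infty$. By Lemma \ref{lem:dom} and continuity, $F$ is dominated on $[0,T']$ by the uniformly integrable martingale $\bar F_t=K\EQ[F_{T'}|\F'_t]$. Hence $s\mapsto\EQ[F_sR_s]$ is continuous, and Lemma \ref{lem:laplace} yields
\begin{equation}\label{eq:FR}
\EQ[F_sR_s]=0\qquad\text{for all }s\le T',\ R\in\mathcal R .
\end{equation}

Write $F=F_0+M+A$, with $M$ a continuous local $\Q$-martingale and $A$ continuous of finite variation. Let $\tilde R=\int\operatorname{sign}(h\cdot\D F)\,h\cdot\dd B^\Q$. For $\ell>0$, set
\[
\tau=T'\wedge\inf\Big\{t:\bar F_t+\langle M\rangle_t+\int_0^t|\dd A|+|\tilde R_t|\ge\ell\Big\},\qquad R=\tilde R^\tau\in\mathcal R .
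\]
Take a partition $(t_i)$ of $[0,T']$ and write $\Delta_i$ for the increment over $[t_i,t_{i+1}]$. Applying \eqref{eq:FR} to $R-R^{t_i}$ gives $\EQ[F_{t_{i+1}}\Delta_iR]=0$. Since $\Delta_iR=0$ on $\{\tau\le t_i\}$,
\[
F_{t_{i+1}}\Delta_iR=\Big(F_{t_i\wedge\tau}+\Delta_iM^\tau+\Delta_iA^\tau+(F_{t_{i+1}}-F_\tau)\mathds 1_{\{t_i<\tau<t_{i+1}\}}\Big)\Delta_iR .
\]
We take expectations and sum over $i$. The first term contributes zero. The second contributes $\EQ[\langle M,R\rangle_\tau]=\EQ\int_0^\tau|h\cdot\D F|\dd t$. The third is at most $\ell\,\EQ[\max_i|\Delta_iR|]$ in absolute value. For the fourth, on the event $\{t_i<\tau<t_{i+1}\}$ the increment $\Delta_iR$ is $\F'_\tau$-measurable, and
\[
\EQ\big[|F_{t_{i+1}}-F_\tau|\,\big|\,\F'_\tau\big]\le2\bar F_\tau\le2\ell .
\]
These events are disjoint, so altogether
\[
\EQ\int_0^\tau|h_t\cdot\D F_t|\dd t\le3\ell\,\EQ\big[\max_i|\Delta_iR|\big].
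\]
The right-hand side tends to zero with the mesh, because $R$ is bounded and continuous. Let $\ell\to\infty$ and then $T'\to T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
By the definition of $F$,
\[
\D\ln F=-r\beta+r\,\D\ln\xi+(1+r)\,\D\ln N .
\]
Lemmas \ref{lem:laplace} and \ref{lem:flow} give $h\cdot\beta=h\cdot\D\ln\xi$ a.e. The right-hand side is $\mathbb F^0$-progressive, hence $h_t^\top\operatorname{Cov}(\beta_t|\F_t^0)h_t=0$ a.e. By (D2), $h=0$, and the market is complete at $\xi$. As $\xi$ was an arbitrary admissible discount factor, Lemma \ref{lem:radner} identifies the Radner equilibria with the solutions of \eqref{FP}. The conjugate of a power cost is doubling, so Theorem \ref{thm:exist} applies.
\end{proof}

\section{Example: the constant-coefficient model}\label{sec:ex}

We now consider the specification of \cite[Section 4]{LT}, allowing any power cost. Let $B^0=(B^{0,1},B^{0,2})$ and let $\mu,\sigma,\sigma^0,\gamma,\lambda$ be constants, with $\sigma^0\in\mathbb R$. Set
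\[
J_t=e^{\sigma\cdot B_t-|\sigma|^2t/2},\qquad\cG_t=e^{\sigma^0B^{0,1}_t-(\sigma^0)^2t/2},\qquad\cE_t=e^{\mu t}J_t\cG_t,
\]
\[
\alpha_t=e^{\gamma B^{0,2}_t-\gamma^2t/2},\qquad Z=e^{\lambda B^{0,2}_T-\lambda^2T/2},\qquad e_t=E .
\]
The variables $V,E>0$ are $\F_0$-measurable, with $\E[V+E^{1+r}]<\infty$. Then $L(1)<\infty$, so \eqref{FP} has a unique solution $\bar\xi$.

Here $\beta=(p\sigma^0,\gamma)$. If $\mu$, $\sigma^0$ and $\gamma$ were drawn for each firm, independently of each other and of $(V,E)$, from uniform laws on arbitrarily short intervals, then (D1) and (D2) would hold. With constant parameters they fail, and the outcome is different.

\begin{theorem}\label{thm:bench}
In the constant-coefficient model, the following statements hold.
\begin{itemize}
\item[(i)] The market is complete at $\bar\xi$ if and only if
\[
\gamma\ne\rho\lambda,\qquad\sigma^0\ne0,\qquad\text{and}\qquad\big(\sigma\neq0\ \text{ or }\ V/E^{1+r}\text{ is not a.s.\ constant}\big).
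\]
In that case $\bar\xi$ is a Radner equilibrium.
\item[(ii)] For all parameter values there is a Radner equilibrium $\xi^\circ$ at which the market is incomplete and emissions and share prices do not depend on $B^{0,2}$. It equals $\bar\xi$ if and only if $\gamma=\rho\lambda$.
\item[(iii)] If $\gamma=\rho\lambda\ne0$, the green investor cannot reach the complete-market optimal wealth $\mathrm{const}+\ln(Z/\bar\xi)/\gamma^g$ by trading shares.
\end{itemize}
\end{theorem}

The values $\gamma=0.3$, $\lambda=0.4$, $\rho=0.75$ used in \cite[Table 2]{LT} fall under (iii). For them, the options invoked in \cite{LT} are indispensable. Every other row of that table has $\gamma\ne\rho\lambda$.

\paragraph{Reduction to a forward-backward system}
Let $D_t=e^{\rho\lambda B^{0,2}_t-\rho^2\lambda^2t/2}$ and $\dd\hat{\mathbb P}=D_T\dd\mathbb P$. Then $W_t=(B^{0,1}_t,B^{0,2}_t-\rho\lambda t)$ is a $\hat{\mathbb P}$-Brownian motion, and $\bar\xi=\kappa D_Te^{-\gamma^*Y^{\bar\xi}}$ for a constant $\kappa$. With $\cG_{s,t}=\cG_t/\cG_s$, set
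\[
\pi_t=\hat\E[\cG_{t,T}e^{-\gamma^*Y^{\bar\xi}}|\F^0_t],\qquad K_t=\gamma^*\E[E^{1+r}]\,e^{(1+r)\mu(T-t)}(\kappa D_t/\alpha_t)^r .
\]
We have $q^{\bar\xi}_t=E\kappa e^{\mu(T-t)}\pi_tD_t/\alpha_t$. Moreover $K_t=K_0e^{\nu W^2_t+bt}$, with $\nu=r(\rho\lambda-\gamma)$ and a constant $b$. Averaging $V_T^{\bar\xi}$ over firms gives $\gamma^*Y^{\bar\xi}=A_T$, where $A_0=\gamma^*e^{\mu T}\E[V]$ and
\begin{equation}\label{eq:FB}
A_t=A_0\cG_t+\int_0^t\cG_{s,t}K_s\pi_s^r\dd s,\qquad\pi_t=\hat\E[\cG_{t,T}e^{-A_T}|\F_t^0]\in[0,1].
\end{equation}
The pricing measure is $\dd\Q=\kappa e^{-A_T}\dd\hat{\mathbb P}$. In this section and in the appendix we write
\[
N_t=\EQ[\cG_T|\F_t^0],\qquad M_t=\EQ[A_T|\F^0_t].
\]
The following result is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:det}
If $\sigma^0\nu\neq0$, then $\D N$ and $\D M$ are linearly independent a.e.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:bench}]
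\emph{Step 1: The incomplete equilibrium.} Apply Theorem \ref{thm:exist} to the economy with common noise $B^{0,1}$ alone, $\alpha\equiv1$ and $Z=1$. This gives a discount factor $\xi^1=\kappa_1e^{-\gamma^*Y}$, where the aggregate value $Y$ is a function of $B^{0,1}$. In the original economy, set $\xi^\circ=\alpha_T\xi^1$. Since $\alpha$ is a martingale independent of $(X,B,B^{0,1})$,
\[
q_t^{\xi^\circ}=E\,\E[\xi^1\cE_{t,T}|\F_t].
\]
The emissions are thus the same in the two economies. In particular $Y^{\xi^\circ}=Y$, and $\xi^\circ$ is admissible.

Under $\dd\Q^\circ=\xi^\circ\dd\mathbb P$, the $\sigma$-field $\mathcal H$ generated by $B^{0,2}$ stays independent of $(X,B,B^{0,1})$. So $S$ does not depend on $B^{0,2}$, and $h=(0,1)$ is unspanned. By Lemma \ref{lem:span}, the martingale of an attainable gain is orthogonal to every bounded $\Q^\circ$-martingale in the filtration of $B^{0,2}$. Hence
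\begin{equation}\label{eq:cond}
\E_{\Q^\circ}[\Gamma|\mathcal H]=0\qquad\text{for all }\Gamma\in\mathcal A(\xi^\circ).
\end{equation}

The fund $\varphi\equiv1$ shows that $\Gamma^\circ=(\rho-s_g)(Y-\E_{\Q^\circ}[Y])$ is attainable. The trades $\pm\Gamma^\circ$ lead to $W^g=\rho Y+\mathrm{const}$ and $W^r=(1-\rho)Y+\mathrm{const}$. Thus $e^{-\gamma^gW^g}=c_g\xi^1$ and $e^{-\gamma^rW^r}=c_r\xi^1$ for positive constants $c_g,c_r$. For $\Gamma\in\mathcal A(\xi^\circ)$, \eqref{eq:cond} and Jensen's inequality give
\[
\E[Ze^{-\gamma^g(W^g+\Gamma)}]=c_g\,\E_{\Q^\circ}\Big[\frac Z{\alpha_T}e^{-\gamma^g\Gamma}\Big]\ge c_g\,\E_{\Q^\circ}\Big[\frac Z{\alpha_T}\Big]=\E[Ze^{-\gamma^gW^g}].
\]
The same argument applies to the regular investor, so $\xi^\circ$ is a Radner equilibrium. It solves \eqref{FP} exactly when $\alpha_T$ is proportional to $Z^\rho$, that is, when $\gamma=\rho\lambda$. This proves (ii).

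If $\gamma=\rho\lambda\ne0$, the gain required in (iii) is $\mathrm{const}+(\rho-s_g)Y+(1-\rho)\lambda B^{0,2}_T/\gamma^g$. It violates \eqref{eq:cond}, which proves (iii).

\emph{Step 2: Share prices at $\bar\xi$.} Set $w=E^{1+r}/\E[E^{1+r}]$, $v=\gamma^*e^{\mu T}V/w$ and $\Pi_t=\int_0^t\cG_s^{-1}K_s\pi_s^r\dd s$. Then
\[
A_T=\cG_T(A_0+\Pi_T),\qquad\gamma^*V_T^{\bar\xi}=wJ_T\cG_T\Big(v+\int_0^TJ_s^{-1}\dd\Pi_s\Big).
\]
Conditioning first on $\F_t\vee\F^0_T$ and then on $\F_t$, we find
\[
\gamma^*S_t=w(M_t+U_tN_t),\qquad U_t=vJ_t+\int_0^t\frac{J_t}{J_s}\dd\Pi_s-A_0-\Pi_t .
\]
Since $\D U=0$,
\begin{equation}\label{eq:DS}
\gamma^*\D S=w(\D M+U\,\D N).
\end{equation}

\emph{Step 3: Sufficiency in (i).} We claim that for $t>0$ the conditional law of $U_t$ given $\F^0_t$ is a.s.\ not a point mass. Note that $\Pi$ is fixed by this conditioning. If $v$ is nonconstant, the claim holds because $U_t$ is strictly increasing in $v$ for fixed $B$. If $\sigma\ne0$, decompose $\sigma\cdot B$ on $[0,t]$ into its endpoint and an independent bridge. For fixed $v$ and a fixed bridge, $U_t$ is strictly increasing in the endpoint, which proves the claim.

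By \eqref{eq:DS}, an unspanned direction $h$ must then satisfy $h\cdot\D N=0$ and $h\cdot\D M=0$. Proposition \ref{prop:det} gives $h=0$. We conclude with Lemmas \ref{lem:span} and \ref{lem:radner}.

\emph{Step 4: Necessity in (i).} The case $\gamma=\rho\lambda$ is covered by Step 1. If $\sigma^0=0$, the solution of \eqref{FP} in the economy without $B^{0,1}$ also solves it in the full economy. It therefore equals $\bar\xi$, and $h=(1,0)$ is unspanned. If $\sigma=0$ and $v$ is constant, then $\D S/w$ is $\mathbb F^0$-progressive by \eqref{eq:DS}. A measurably chosen unit vector of $\mathbb R^2$ orthogonal to it is unspanned.
\end{proof}

\section{Conclusion}\label{sec:concl}

For costs with a doubling conjugate, the solvability of the equilibrium equation depends only on the firms and is characterized by boundedness in probability of their aggregate values. For power costs and firms dispersed as in (D1)--(D2), the solution is implemented by trading shares, and there is no other Radner equilibrium. With constant coefficients, the beliefs of green investors can exactly cancel the exposure of shares to climate risk, and an equilibrium in which emissions ignore this risk always exists. Our completeness results are restricted to power costs. Whether dispersion completes the market for other costs remains open.

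\appendix
\section{Proof of Proposition \ref{prop:det}}\label{app}

We express $N$ and $M$ as functions of $(t,\ln A_t,\ln K_t)$. We then show that the determinant of their exposures is analytic in space and not identically zero.

We use the standard linear theory for parabolic operators with constant nondegenerate principal part and locally bounded lower order coefficients, in two space dimensions \cite[Chapter IV]{LSU}, \cite[Chapters II, IV and VII]{Lie}:
\begin{itemize}
\item On a cylinder over a ball, the Dirichlet problem with source in $L^5$ and smooth boundary data has a unique solution in $W^{1,2}_5$. Its norm is controlled by the data and the bounds on the coefficients. The maximum principle holds.
\item The local $W^{1,2}_5$ norm of a solution of the homogeneous equation is controlled by its supremum on a larger cylinder. This remains true up to the terminal time, with an additional term for the smooth terminal data.
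\item A bound in $W^{1,2}_5$ gives H\"older bounds on the function and on its spatial gradient.
\item With H\"older coefficients, solutions are classical in the interior, and Schauder estimates and the strong maximum principle apply.
\end{itemize}

\emph{Step 1: A parabolic system.} For $z\in\mathbb R^2$ and a function $g(t,z)\ge0$, set
\[
\mathcal L^g=\partial_t+\tfrac12(\sigma^0)^2(\partial_{11}-\partial_1)+\tfrac12\nu^2\partial_{22}+b\,\partial_2+e^{z_2-z_1}g^r\partial_1 .
\]
We seek functions $\pi,u,m$ on $(-1,T]\times\mathbb R^2$, with values in $[0,1]$, such that
\begin{equation}\label{eq:pde}
\mathcal L^\pi\pi+(\sigma^0)^2\partial_1\pi=0,\qquad\mathcal L^\pi u=0,\qquad\mathcal L^\pi m=0,
\end{equation}
and $\pi=u=\exp(-e^{z_1})$, $m=e^{z_1}\exp(-e^{z_1})$ at time $T$.

First work on $[-1,T]\times\{|z|\le n\}$, using the terminal functions also as lateral data. For continuous $g$ with values in $[0,1]$, solve $\mathcal L^g\pi+(\sigma^0)^2\partial_1\pi=0$. The solution takes values in $[0,1]$ and is bounded in $W^{1,2}_5$ uniformly in $g$. The map $g\mapsto\pi$ is thus compact for the uniform norm, and it is continuous by uniqueness for the linear problem. Schauder's theorem gives a fixed point. We then solve the two linear equations for $u$ and $m$.

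The local estimates let us pass to the limit along a subsequence as $n\to\infty$. We obtain a solution of \eqref{eq:pde} which is continuous, together with its spatial gradient, up to time $T$. The coefficient $\pi^r$ is locally H\"older, so the solution is classical for $t<T$. The strong maximum principle gives $\pi,u>0$. Repeated Schauder estimates then show that $(\pi,u,m)$ is smooth for $t<T$.

\emph{Step 2: Identification.} Start at time $t\ge0$ from $(A_t,K_t)=(e^{z_1},e^{z_2})$ and solve
\[
\dd A_s=\sigma^0A_s\dd W^1_s+K_s\,\pi(s,\mathsf z_s)^r\dd s,\qquad\dd\ln K_s=\nu\,\dd W^2_s+b\,\dd s,
\]
where $\mathsf z_s=(\ln A_s,\ln K_s)$. The coefficients are locally Lipschitz in $\mathsf z$. There is no explosion, because
\begin{equation}\label{eq:sandwich}
e^{z_1}\cG_{t,s}\le A_s\le\bar A_s:=e^{z_1}\cG_{t,s}+\int_t^s\cG_{s',s}K_{s'}\dd s' .
\end{equation}
By It\^o's formula, $\cG_{t,s}\pi(s,\mathsf z_s)$, $u(s,\mathsf z_s)$ and $m(s,\mathsf z_s)$ are local $\hat{\mathbb P}$-martingales. The first is dominated by $\cG_{t,s}$ and the others are bounded, so they are martingales:
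\begin{equation}\label{eq:FK}
(\pi,u,m)(s,\mathsf z_s)=\hat\E\big[(\cG_{s,T},\,1,\,A_T)\,e^{-A_T}\,\big|\,\F_s^0\big].
\end{equation}

For $t=0$ and $z=(\ln A_0,\ln K_0)$, this gives a solution of \eqref{eq:FB}. That system has only one solution. Indeed, for two solutions,
\[
0\ge\hat\E[(e^{-A_T}-e^{-A'_T})(A_T-A'_T)]=\hat\E\int_0^TK_s(\pi_s-\pi'_s)\big(\pi_s^r-(\pi'_s)^r\big)\dd s ,
\]
which forces $\pi=\pi'$. With $P=\pi/u$ and $H=m/u$, we therefore have $N_t=\cG_tP(t,\mathsf z_t)$ and $M_t=H(t,\mathsf z_t)$. It follows that
\begin{equation}\label{eq:det}
\det(\D N_t,\D M_t)=\sigma^0\nu\,\cG_t\,\Delta(t,\mathsf z_t),\qquad\Delta=(P+\partial_1P)\,\partial_2H-\partial_2P\,\partial_1H .
\end{equation}

\emph{Step 3: Analyticity in space.} We use the parameter trick of Angenent \cite{Ang}, in the localized form of \cite{EPS}. Write $\mathsf w=(\pi,u,m)$ and fix $(t_0,z_0)$ with $0<t_0<T$. Take a cylinder $\mathcal O$ around this point, with closure in $(0,T)\times\mathbb R^2$, and $\chi\in C_c^\infty(\mathcal O)$ with $\chi(t_0,z_0)=1$. For small $y\in\mathbb R^2$, set
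\[
\mathsf w_y(t,z)=\mathsf w(t,z+\chi(t,z)y).
\]
This change of variables turns \eqref{eq:pde} into a system $\mathcal N(y,\mathsf w_y)=0$. Its coefficients depend on $y$ only through polynomials, $(1+y\cdot\nabla\chi)^{-1}$ and $e^{\chi(y_2-y_1)}$.

Let $\mathcal W_0$ be the subspace of $W^{1,2}_5(\mathcal O)^3$ with zero terminal and lateral values. This space embeds into the continuous functions, and $\pi$ is bounded away from zero on $\mathcal O$. Hence $(y,\mathsf v)\mapsto\mathcal N(y,\mathsf w+\mathsf v)$ is analytic from a neighborhood of zero in $\mathbb R^2\times\mathcal W_0$ to $L^5(\mathcal O)^3$. Its derivative in $\mathsf v$ at zero is a triangular linear parabolic system with bounded coefficients, and so it is an isomorphism. The map $y\mapsto\mathsf w_y-\mathsf w\in\mathcal W_0$ is continuous, because $\mathsf w$ is smooth. By the analytic implicit function theorem, it is analytic near zero. Evaluating at $(t_0,z_0)$ shows that $y\mapsto\mathsf w(t_0,z_0+y)$ is analytic near zero. Thus $\Delta(t,\cdot)$ is real analytic on $\mathbb R^2$ for each $t\in(0,T)$.

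\emph{Step 4: The limit of a small economy.} For $\varepsilon\in(0,1)$, let $z^\varepsilon=z+(\ln\varepsilon,\ln\varepsilon)$ and
\[
(\pi^\varepsilon,u^\varepsilon,m^\varepsilon)(t,z)=(\pi,\,u,\,m/\varepsilon)(t,z^\varepsilon).
\]
The factor $e^{z_2-z_1}$ is invariant under this shift, so these functions also solve \eqref{eq:pde}.

Let $A^\varepsilon$ be the process of Step 2 started from $z^\varepsilon$, and let $\bar A$ be the bound in \eqref{eq:sandwich} for the starting point $z$. Then $A^\varepsilon\le\varepsilon\bar A$. By \eqref{eq:FK}, the value of $\pi$ along the path tends to $1$ in $L^1(\hat{\mathbb P})$ at each time. Hence $A_T^\varepsilon/\varepsilon\to\bar A_T$ in $L^1(\hat{\mathbb P})$. Using \eqref{eq:FK} again, we get the pointwise limits
\[
\pi^\varepsilon\to1,\qquad u^\varepsilon\to1,\qquad m^\varepsilon\to\hat\E[\bar A_T]=e^{z_1}+\delta(t)e^{z_2},
\]
where $\delta(t)=\int_0^{T-t}e^{(b+\nu^2/2)s}\dd s$. Since $0\le m^\varepsilon\le\hat\E[\bar A_T]$, the three families are locally uniformly bounded. By the local estimates, their spatial gradients converge as well. Therefore
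\[
\Delta(t,z^\varepsilon)/\varepsilon\longrightarrow\delta(t)e^{z_2}>0\qquad(0<t<T).
\]

\emph{Step 5: Conclusion.} By Steps 3 and 4, the zero set of $\Delta(t,\cdot)$ is Lebesgue null for each $t\in(0,T)$. The process $\mathsf z$ has constant invertible volatility and locally bounded drift, and it does not explode. Girsanov's theorem, applied up to the exit times from large balls, shows that the law of $\mathsf z_t$ is absolutely continuous. Hence $\Delta(t,\mathsf z_t)\ne0$ a.s., and \eqref{eq:det} proves the proposition. \qed

\begin{thebibliography}{99}

\bibitem{Aksamit} A.~Aksamit, K.~Das, I.~Guo, K.~Nam and Z.~Zhou. Switching to a green and sustainable finance setting: a mean field game approach. arXiv:2503.06967, 2025.

\bibitem{AR} R.~M. Anderson and R.~C. Raimondo. Equilibrium in continuous-time financial markets: endogenously dynamically complete markets. \emph{Econometrica} 76 (2008), 841--907.

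\bibitem{Ang} S.~B. Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115 (1990), 91--107.

\bibitem{BS} W.~Brannath and W.~Schachermayer. A bipolar theorem for $L^0_+(\Omega,\mathcal F,\mathbb P)$. \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999, 349--354.

\bibitem{DL} F.~Delarue and P.~Lavigne. Robust mean field control: stochastic maximum principle and variational mean field games. arXiv:2604.21641, 2026.

\bibitem{DH} D.~Duffie and C.-F. Huang. Implementing Arrow--Debreu equilibria by continuous trading of few long-lived securities. \emph{Econometrica} 53 (1985), 1337--1356.

\bibitem{EPS} J.~Escher, J.~Pr\"uss and G.~Simonett. A new approach to the regularity of solutions for parabolic equations. In \emph{Evolution Equations}, Dekker, 2003, 167--190.

\bibitem{GH} S.~J. Grossman and O.~D. Hart. A theory of competitive equilibrium in stock market economies. \emph{Econometrica} 47 (1979), 293--329.

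\bibitem{HMT} J.~Hugonnier, S.~Malamud and E.~Trubowitz. Endogenous completeness of diffusion driven equilibrium markets. \emph{Econometrica} 80 (2012), 1249--1270.

\bibitem{K1} D.~Kramkov. Existence and uniqueness of Arrow--Debreu equilibria with consumptions in $\mathbf L^0_+$. arXiv:1304.3284.

\bibitem{K2} D.~Kramkov. Existence of an endogenously complete equilibrium driven by a diffusion. \emph{Finance Stoch.} 19 (2015), 1--22.

\bibitem{KP} D.~Kramkov and S.~Pulido. Density of the set of probability measures with the martingale representation property. \emph{Ann. Probab.} 47 (2019). arXiv:1709.07329.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{Lav} P.~Lavigne. Regularized mean-field optimization problems: a conditional gradient approach in the flat geometry. arXiv:2612.24108, 2026.

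\bibitem{LPW} P.~Lavigne, Q.~Petit and X.~Warin. Growth model with externalities for energetic transition via MFG with common external variable. arXiv:2501.11988, 2025.

\bibitem{LT} P.~Lavigne and P.~Tankov. Decarbonization of financial markets: a mean-field game approach. arXiv:2301.09163.

\bibitem{Lie} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{RH} F.~Riedel and F.~Herzberg. Existence of financial equilibria in continuous time with potentially complete markets. \emph{J. Math. Econom.} 49 (2013), 398--404.

\end{thebibliography}
\end{document}
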